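# Exponential Lower Bounds for Top-$K$ NDCG Optimization with a Single Stop Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

K-SONG (Qiu et al., 2022) finds an $\epsilon$-stationary point of a top-$K$ NDCG surrogate in $O(\epsilon^{-4})$ iterations, for any number $d$ of parameters. Its practical version applies a stop gradient operator to the top-$K$ selector. We show that the guarantee cannot be extended to this version, and we determine the attainable accuracy up to absolute constants. For lists of length $N$ and a sigmoid selector of slope $\kappa$, the norm of the mean update can be reduced to $O(\min\{\kappa,1\}/\log^2N)$ by ignoring the selector. Reaching a sufficiently small constant fraction of this level takes $e^{\Omega(d)}$ oracle calls for every randomized algorithm, even with exact derivatives and a fixed point guaranteed to lie in the unit ball. With weight decay, an exponential lower bound already holds for one query with one relevant item. Both bounds follow from a general theorem: finding a $\delta$-approximate zero of $\nabla B(w)+a(w)w$, where $a$ is a scalar function, takes $\delta^{-\Omega(d)}$ calls.

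## 1 Introduction

Top-$K$ NDCG rewards a relevant item according to its rank, provided that the item is among the first $K$. Qiu et al. (2022) smooth the two parts of this definition separately. A sum of pairwise losses replaces the rank. A selector $\psi(h-\lambda)$ replaces membership in the top $K$, where $h$ is the item's score and the threshold $\lambda$ solves a lower level problem. Their objective is an average of terms
$$
\psi\big(h(w)-\lambda(w)\big)\,b(w),
$$
where $b$ is the negative smoothed discounted gain of the item.

They give two versions of their algorithm. *Theoretical K-SONG* differentiates both factors, and their convergence proof treats this version. *Practical K-SONG* detaches the selector and follows $\psi\nabla b$, which removes the implicit gradient and a Hessian estimator. It is supported by experiments and by an approximate calculation under additional conditions (their Section 6 and Appendix C).

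One might expect practical K-SONG to be provably efficient, at least for reaching its own fixed points. Only one scalar per relevant item is detached, and freezing these scalars leaves an ordinary minimization problem. With a single relevant item, a one-dimensional search over the frozen value would seem to be enough.

In this paper, we prove that no efficient method exists, even in that case. Our contributions are as follows.

- We prove a $\delta^{-\Omega(d)}$ lower bound for fields that differ from a gradient only through one scalar weight (Theorem 1). It is exponential in $d$ at constant accuracy.
- We locate the accuracy at which fixed points of practical K-SONG become intractable. The upper and lower bounds match in the list length, the selector slope and the weight decay (Theorems 2 and 3).
- We classify all smooth update rules on a single list with small weight decay. Each rule is either a gradient or exponentially hard (Theorem 4). In particular, detaching only the threshold is also hard.

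## 2 Related Work

**NDCG Optimization.** Besides the $O(\epsilon^{-4})$ rate, Qiu et al. (2022) give a variance-reduced method based on the estimator of Jiang et al. (2022). Both analyses use the full gradient. We know of no earlier lower bound for the stop gradient version. Burges et al. (2006) used symmetry of the Jacobian to test whether a ranking update comes from a loss. Theorem 4 shows that this test also decides the oracle complexity.

**Lower Bounds for Fixed Points.** Hirsch et al. (1989) proved exponential lower bounds for general Lipschitz maps by hiding the fixed point at the end of a long tube. Babichenko (2016) treated randomized algorithms, and Rubinstein (2016) gave a construction for constant error in the Euclidean norm. Recent exponential bounds cover constrained min-max optimization at inverse-polynomial accuracy (Bernasconi et al., 2026) and performative prediction at constant accuracy (Anagnostides et al., 2026).

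The last result is the closest to ours. It encodes an arbitrary map in a frozen $d$-dimensional vector. Such an encoding is unavailable here, because the Jacobian of $\nabla B+aw$ has an antisymmetric part of rank at most two. To our knowledge, Theorem 1 is the first exponential bound with only one frozen scalar.

**Non-convex Learning with Feedback.** Li and Wai (2024) study data distributions that depend on the model. They drive the norm of the mean gradient to a level proportional to the sensitivity of the distribution. Our construction shows that improving this level is exponentially hard, even for a binary outcome and with a fixed point guaranteed (Appendix B.1).

**Proof Techniques.** The hidden tube is due to Hirsch et al. (1989). Revealing random directions in order is standard in optimization lower bounds (Carmon et al., 2020). Making a curve oscillate, so that a bounded function can have prescribed derivatives near it, is the idea behind holonomic approximation (Eliashberg and Mishachev, 2002). We use an explicit identity in place of that theory.

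## 3 Preliminaries

The letters $c,C$ denote positive absolute constants. Norms are Euclidean or operator norms, and $\|u\|_{C^2}=\sup_w\max\{|u|,\|\nabla u\|,\|\nabla^2u\|\}$. "Smooth" means $C^\infty$. Let $\sigma(t)=1/(1+e^{-t})$.

Each query $q$ has $N$ items with scores $h_{q,j}(w)$, $w\in\mathbb R^d$, and relevance labels $y_{q,j}$. Let $\mathcal S$ be the set of relevant query-item pairs, and let $n=|\mathcal S|$. With $f(u)=-1/\log_2(1+u)$, define
$$
\bar g_{q,i}=\sum_{j=1}^N(1+h_{q,j}-h_{q,i})_+^2,\qquad
b_{q,i}=\frac{2^{y_{q,i}}-1}{Z_q^K}\,f(\bar g_{q,i}),
$$
where $Z_q^K$ is the ideal top-$K$ DCG. The fraction is at most one, and it equals one if $q$ has a single relevant item.

The threshold $\lambda_q(w)$ is the unique solution of
$$
\sum_{j=1}^N\sigma\big((h_{q,j}-\lambda)/\tau_1\big)=K+\tfrac12+N\tau_2\lambda. \tag{1}
$$
This is the optimality condition of the smoothed lower level problem of Qiu et al., with their offset in $(0,1)$ set to $1/2$. We allow any $0<\tau_1\le1/(100\ln N)$ and $0\le\tau_2\le1/N$. We also allow the exact threshold, which is the $(K+1)$-th largest score.

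The selector is $\psi(t)=\sigma(\kappa t)$ with $\kappa>0$. We assume $K\ge1$ and $N\ge2K+2$, and write
$$
\bar\kappa=\min\{\kappa,1\},\qquad \Lambda=1/\ln^2N.
$$

The top-$K$ objective is $F_K=\frac1n\sum_{\mathcal S}\psi(h_{q,i}-\lambda_q)b_{q,i}$. When its running estimators are exact, practical K-SONG with weight decay $\mu\ge0$ has mean update direction $-V$, where
$$
V(w)=\mu w+\frac1n\sum_{(q,i)\in\mathcal S}\psi(h_{q,i}-\lambda_q)\nabla b_{q,i}. \tag{2}
$$
We call a zero of $V$ a *fixed point*. Qiu et al. state their algorithm with $\mu=0$ and use weight decay in their recommendation experiments. By Brouwer's theorem, a fixed point exists inside any sphere on which $\langle V(w),w\rangle>0$.

An instance is *admissible* if its scores are $C^2$ and satisfy
$$
|h_{q,j}|\le\tfrac14,\qquad\|\nabla h_{q,j}\|\le1,\qquad\|\nabla^2h_{q,j}\|\le1.
$$
This is the bounded-score setting in which Qiu et al. verify their assumptions. All hinges are active, $\bar g_{q,i}\in[N/4,9N/4]$, and the first two derivatives of $\bar g_{q,i}$ have norm at most $CN$. On this interval,
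$$
c\Lambda/N\le f'\le C\Lambda/N,\qquad |f''|\le C\Lambda/N^2. \tag{3}
$$
Consequently,
$$
\sup b_{q,i}-\inf b_{q,i}\le C\Lambda,\qquad \|\nabla b_{q,i}\|\le C\Lambda,\qquad\|\nabla^2b_{q,i}\|\le C\Lambda. \tag{4}
$$
In particular, every admissible instance with $\mu>0$ has a fixed point.

An *oracle call* at $w$ returns the exact values and all existing derivatives at $w$ of the functions defining the instance. Algorithms may be adaptive and randomized, and may output any point. This model includes K-SONG with any batch size, step size rule, warm-up or variance reduction.

## 4 Hardness of One Detached Scalar

We first study the field
$$
U(w)=\nabla B(w)+a(w)\,w.
$$
It is the gradient of $B+\frac a2\|w\|^2$ computed with a stop gradient on $a$. If $a$ is a nonnegative constant and $\|B\|_{C^2},a\le1$, gradient descent reaches $\|U\|\le\delta$ in $O(\delta^{-2})$ calls.

**Theorem 1.** *There are absolute constants $c,\delta_0>0$ such that the following holds for all $d\ge25$ and $0<\delta\le\delta_0$. There are a number $a_\infty\in(\delta,1]$ and a distribution over smooth pairs $B,a:\mathbb R^d\to\mathbb R$ with these properties.*

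1. *Every pair satisfies $\|B\|_{C^2}\le1$, $\|a\|_{C^2}\le1$ and $a\ge0$. For $\|w\|\ge1$, it satisfies $B(w)=0$ and $a(w)=a_\infty$.*
2. *Any algorithm making at most $\delta^{-cd}$ calls to the oracle for $(B,a)$ outputs a point with $\|U(w)\|\le\delta$ with probability at most $\delta^{cd}$.*

**Remark:** The first property forces a zero in the unit ball, so searching a net succeeds in $(C/\delta)^d$ calls. The complexity is therefore $\delta^{-\Theta(d)}$, as for unrestricted Lipschitz fields.

The proof is in Appendix A, and we describe its idea here. Far along the first coordinate axis, $aw$ is nearly parallel to that axis. Thus $a$ controls the sign of the first component of $U$. We make this component negative inside a long thin tube and positive around it. A zero can then occur only on the wall of the tube, where the other components of $\nabla B$ must exclude it.

Let $z$ be the first coordinate, and let $s$ measure progress along the tube. We exclude zeros by keeping $\partial_sB$ away from zero on the upper and lower walls. If these walls had constant $z$, then $B$ would grow with the length of the tube. We instead let the tube follow $z=\sin s$ and use
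$$
\begin{aligned}
H(z,s)&=z(z-\sin s)\cos s-\tfrac13\cos^3s,\\
\partial_sH(z,s)&=u(1-u\sin s),\qquad u=\sin s-z.
\end{aligned} \tag{5}
$$
To check the identity, note that both sides equal $\sin s\cos^2s-z\cos2s-z^2\sin s$. The function $H$ is periodic in $s$, yet $|\partial_sH|\ge1/8$ whenever $1/4\le|u|\le1/2$. The tube can therefore be exponentially long while $B$ stays bounded.

## 5 The Attainable Accuracy of Practical K-SONG

The following lemma transfers Theorem 1 to ranking. It shows that the selector, the threshold and the loss of one item can be prescribed independently.

**Lemma 1.** *There are an absolute constant $c_0>0$ and a number $b_*=-\Theta(1/\ln N)$ with the following property. Let $s,t,\beta$ be smooth, with $\|s\|_{C^2},\|t\|_{C^2}\le c_0$ and $\|\beta\|_{C^2}\le c_0\Lambda$. Then there is an admissible query, with item 1 as its only relevant item, for which*
$$
h_1-\lambda=s,\qquad\lambda=t,\qquad b_1=b_*+\beta.
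$$
*Its scores at $w$ are fixed smooth functions of $s(w),t(w),\beta(w)$.*

**Remark:** Take $t=0$ and $s=\kappa^{-1}\sigma^{-1}(\frac12+\alpha)$, where $\|\alpha\|_{C^2}\le c\bar\kappa$. The query then contributes $(\frac12+\alpha)\nabla\beta$ to the sum in (2). We call it the query $[\alpha,\beta]$.

Two examples with $d=1$ and $\mu=0$ show why a guarantee must concern fixed points and assume that they exist. Let $\nu=c\bar\kappa$ and $\Lambda'=c\Lambda$ for a small $c$.

- For the single query $[\nu\sin w,0]$, the function $\bar g$ is constant. With full lists, every stochastic gradient of practical K-SONG vanishes. However, $|F_K'(0)|\ge c\bar\kappa/\ln N$, so the method need not approach a stationary point of $F_K$.
- For the two queries $[2\nu\sin w,-\Lambda'\cos w]$ and $[0,\Lambda'(\cos w+\nu\sin2w)]$, we have $V\equiv\nu\Lambda'/2$. There is no fixed point.

Our main result applies when a fixed point is guaranteed. Define
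$$
\epsilon_*=\begin{cases}\bar\kappa\sqrt\mu/\ln N,&n=1,\\[2pt] \bar\kappa/\ln^2N,&n\ge2.\end{cases}
$$

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $n\ge1$, $d\ge25$, $0\le\mu\le c\Lambda$ and $0<\epsilon\le c\epsilon_*$. For every randomized algorithm making at most*
$$
(\epsilon_*/\epsilon)^{cd}
$$
*oracle calls, there is an admissible instance on which its output satisfies $\|V(w)\|\le\epsilon$ with probability at most $(\epsilon/\epsilon_*)^{cd}$.*

*The instance has $n$ queries, each with one relevant item. Outside a known ball, $V(w)$ is a positive multiple of $w$, so the ball contains a fixed point. For $n\ge2$ this is the unit ball.*

The level $\epsilon_*$ is optimal up to an absolute constant.

**Theorem 3.** *Let $0\le\mu\le\Lambda$ and $\epsilon>0$. The following hold on every admissible instance.*

1. *If $\epsilon\ge C\epsilon_*$, gradient descent on $\Phi(w)=\frac\mu2\|w\|^2+\frac1{2n}\sum_{\mathcal S}b_{q,i}(w)$ finds a point with $\|V(w)\|\le\epsilon$ in $O(1+\Lambda^2/\epsilon^2)$ calls.*
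2. *If $\mu>0$, such a point can be found for any $\epsilon$ in $\big(1+C(1+\kappa)\Lambda^2/(\mu\epsilon)\big)^d$ calls.*

**Remark:** The function $\Phi$ replaces the selector by the constant $1/2$. Hence, in the worst case, no subexponential algorithm improves by more than a constant factor on ignoring top-$K$ selection. For $\mu=0$ and $\tau_1,\tau_2>0$, the hard instances are covered by the analysis of Qiu et al. On these same instances, theoretical K-SONG reaches an $\epsilon$-stationary point of $F_K$ in a number of iterations independent of $d$.

The proofs are in Appendix B.

## 6 Other Stop Gradient Strategies

One could change the loss or the selector, or detach a different part of the objective. A smooth rule of this kind is described by a smooth map $\Omega:[-\frac14,\frac14]^N\to\mathbb R^N$, whose entries are back-propagated through the scores. On one admissible list, it gives
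$$
V_\Omega(w)=\mu w+\sum_{j=1}^N\Omega_j(h(w))\nabla h_j(w).
$$

**Theorem 4.** *Fix a smooth rule $\Omega$.*

1. *If its Jacobian is symmetric everywhere, gradient descent finds $\|V_\Omega\|\le\epsilon$ in $O_{\Omega,\mu}(1+\epsilon^{-2})$ calls, independently of $d$.*
2. *Otherwise, there is $c_\Omega>0$ such that, for $0<\mu\le c_\Omega$, $0<\epsilon\le c_\Omega\sqrt\mu$ and $d\ge25$, finding $\|V_\Omega\|\le\epsilon$ with probability $1/2$ takes at least $(\sqrt\mu/\epsilon)^{cd}$ calls in the worst case.*

**Detaching Only the Threshold.** This smaller change would also remove the Hessian estimator from K-SONG. For $\tau_1>0$, it corresponds to the differential form $d(\psi b_1)+b_1\psi'(h_1-\lambda)\,d\lambda$. On the score vectors of Lemma 1 with $\beta=0$, its exterior derivative is $b_*\psi''(s)\,ds\wedge dt$. This is nonzero for $s\ne0$, so the rule is exponentially hard.

**Detaching a Rank-Based Selector.** The earlier selector $\psi(K-\bar g)$ (Qin et al., 2010) behaves differently. Detaching it gives $\psi(K-\bar g)f'(\bar g)\nabla\bar g$, which is the gradient of a function of $\bar g$. The stop gradient changes the objective in this case, but the problem remains tractable.

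## 7 Conclusion

The convergence guarantee of K-SONG depends on differentiating the selector. Without that term, the efficiently attainable residual is $\Theta(\epsilon_*)$, and one detached scalar is enough to make smaller residuals exponentially costly. These are worst-case results over smooth scoring functions, so they are compatible with good performance on particular models and datasets. We have not optimized the constant in the exponent.

## Appendix A: Analysis of One Detached Scalar

**Notations:** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi_{p,q}(t)=\chi((t-p)/(q-p))$. This function passes from $0$ at $p$ to $1$ at $q$, and $p>q$ is allowed.

Let $0<\rho\le\rho_0$, where $\rho_0$ is a sufficiently small absolute constant. Set
$$
m=d-1\ge24,\qquad M=\lfloor\rho^{-m/24}\rfloor,\qquad r=\rho^4.
$$
A quantity is *polynomially bounded* if it is at most $\rho^{-C}$ for an absolute $C$. Such a bound does not depend on $d$, $M$ or the random choices.

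### A.1 Construction

**The curve.** Draw $v_0,\dots,v_M$ independently and uniformly from the unit sphere of $\mathbb R^m$. The squared distance of $v_k$ from a fixed six-dimensional subspace has law $\mathrm{Beta}((m-6)/2,3)$. Integrating its density shows that, for every fixed subspace $E$ of dimension at most six,
$$
\Pr[\operatorname{dist}(v_k,E)\le\rho]\le m^2\rho^{m-6}\le\rho^{m/2}. \tag{6}
$$
Let $\mathcal G$ be the event that each $v_k$ has distance greater than $\rho$ from the span of any five others. Then $\Pr[\mathcal G^c]\le(M+1)^6\rho^{m/2}$. We assume $\mathcal G$ during the construction.

Let $\varphi$ be the convolution of $(1-|t|)_+$ with a fixed smooth even probability density supported in $[-\frac14,\frac14]$. Then $\varphi\ge0$ vanishes outside $(-\frac54,\frac54)$, and
$$
\sum_{k\in\mathbb Z}\varphi(t-k)=1,\qquad\sum_{k\in\mathbb Z}k\varphi(t-k)=t. \tag{7}
$$
At most three consecutive indices contribute to these sums. Put $S=8M-6$, and define
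$$
\gamma(s)=\sum_{k=0}^M\varphi\big(\tfrac12+\tfrac s8-k\big)v_k-\tfrac12(v_0+v_1),\qquad s\in[-2,S].
$$
This is a smoothed polygon. It satisfies $\|\gamma\|\le2$, $\|\gamma'\|\le\frac14$ and $\|\gamma''\|,\|\gamma'''\|\le C$. For $|s|\le2$, we have $\gamma(s)=sv$ with $v=(v_1-v_0)/8$.

**Lemma 2.** *Every $x\in\mathbb R^m$ at distance less than $3r$ from the curve has a unique nearest parameter $s(x)$, which is continuous in $x$. Every $s'$ with $\|x-\gamma(s')\|<3r$ satisfies $|s'-s(x)|\le1200\rho^3$.*

*Let $\mathcal T$ be the open set of these points with $-2<s(x)<S$, and put $y=x-\gamma(s(x))$. On $\mathcal T$, the functions $s$ and $\|y\|^2$ are smooth, their first two derivatives are polynomially bounded, and*
$$
\nabla\tfrac12\|y\|^2=y,\qquad\langle\nabla s,y\rangle=0,\qquad\|\nabla s\|\ge1.
$$

**The tube.** For $z\in\mathbb R$ and $s\ge-2$, let
$$
Z=z\big(1-\chi_{1/4,0}(z)\chi_{2,1}(s)\big),\qquad u=\sin s-Z.
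$$
Replacing $z$ by $Z$ attaches the vertical ray $\{s=0,\ z\le0\}$ to the sine curve.

**Lemma 3.** *If $|u|\le\frac12$, then $\partial_sZ=0$, $s\ge-\pi/6$ and $z\le\frac32$. If also $z\le-2$, then $|s|\le\pi/6$ and $Z=0$ in a neighborhood of $(z,s)$.*

For $x\in\mathcal T$, substitute $s=s(x)$ and define
$$
\begin{aligned}
\theta&=\chi_{r^2,r^2/4}(\|y\|^2)\,\chi_{1/4,1/16}(u^2)\,\chi_{S-2,S-3}(s),\\
\omega&=\chi_{4r^2,r^2}(\|y\|^2)\,\chi_{-3/2,-1}(s)\,\chi_{S-1,S-2}(s)\,\chi_{-3,-2}(z)\,\chi_{3,2}(z).
\end{aligned}
$$
Both functions vanish unless $x$ lies in a compact subset of $\mathcal T$. For $\theta$, this uses Lemma 3. They therefore extend smoothly by zero to $\mathbb R\times\mathbb R^m$. With $H$ from (5), set
$$
P(z,x)=\omega\big(H(Z,s)+\tfrac12\|y\|^2\big)+(1-\omega)\tfrac12\|x\|^2.
$$

On the support of $\omega$, we have $|z|\le3$ and $\|x\|\le3$. On the support of $\theta$, either $|z|\le2$ or $u=\sin s$ locally. Thus $\theta$ and $P-\frac12\|x\|^2$ have polynomially bounded $C^2$ norms. Choose a polynomially bounded $A\ge1$, depending only on $\rho$, such that $|\partial_zP|\le A-1$.

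**The field.** Let $R=48A/r$, write $w=(w_1,x)=(R+z,x)$, and put
$$
B_0(w)=P(z,x)-Aw_1,\qquad a_0(w)=\frac r{12}(1-\theta),\qquad U_0=\nabla B_0+a_0w.
$$
Call $w$ *terminal* if $x\in\mathcal T$ and $s(x)>S-3$.

**Lemma 4.** *Every non-terminal point satisfies $\|U_0(w)\|\ge r/4$.*

### A.2 Proof of Theorem 1

**Truncation.** For a large absolute constant $\bar a\ge1$, define
$$
a_1=a_0+(\bar a-a_0)\chi_{2R,3R}(\|w\|),\qquad B_1=B_0\,\chi_{4R,3R}(\|w\|).
$$
The field $U_1=\nabla B_1+a_1w$ equals $U_0$ for $\|w\|\le2R$. For $\|w\|\ge2R$, we have $B_0=\frac12\|x\|^2-Aw_1$. We claim that $\|U_1\|\ge1$ there.

If $2R\le\|w\|\le3R$, then $U_1=(a_1w_1-A,(1+a_1)x)$. The claim is immediate if $\|x\|\ge1$ or $w_1\le0$. Otherwise $w_1\ge2R-1$, so $\theta=0$ and $a_1w_1\ge rR/12=4A$.

If $\|w\|\ge3R$, then $a_1=\bar a$ and $\|\nabla B_1\|\le CR$. The claim follows once $\bar a$ is large enough.

**Scaling.** Both $a_1$ and $B_1$ have polynomially bounded $C^2$ norms. Hence there is a polynomially bounded $D\ge\bar a$, depending only on $\rho$, such that
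$$
B(w)=\frac{B_1(4Rw)}{16R^2D},\qquad a(w)=\frac{a_1(4Rw)}D
$$
have $C^2$ norms at most one. These functions satisfy the first property with $a_\infty=\bar a/D$, and $U(w)=U_1(4Rw)/(4RD)$. If $\mathcal G$ fails, we take $B\equiv0$ and $a\equiv a_\infty$.

Choose an absolute $C_1$ such that $\rho^{C_1}<r/(16RD)$ for all $\rho\le\rho_0$. Set $\delta_0=\rho_0^{C_1}$ and $\rho=\delta^{1/C_1}$. Then $a_\infty>\delta$. On $\mathcal G$, Lemma 4 shows that $\|U(w)\|\le\delta$ only if $4Rw$ is terminal.

**Reaching a terminal point.** We work in the coordinates before scaling. Fix the algorithm's random seed, allow $T=\lfloor M/5\rfloor-2$ calls, and regard the output as call $T+1$.

Let $\mathcal I_k$ be the instance obtained by applying the construction to $v_0,\dots,v_k$ only, with the same $\rho,A,R,D$. Consider a simulated run in which call $j$ is answered by $\mathcal I_{5j+5}$. The $x$-part $x_j$ of its $j$-th call is a function of $v_0,\dots,v_{5j}$.

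Let $\mathcal H$ be the event that, for all $j\le T+1$ and $5j<k\le M$, the vector $v_k$ has distance greater than $\rho$ from
$$
\operatorname{span}\Big(\{x_j+\tfrac12(v_0+v_1)\}\cup\{v_l:0<|l-k|\le2,\ l\le M\}\Big).
$$
This subspace has dimension at most five and is independent of $v_k$. By (6), $\Pr[\mathcal H^c]\le M^2\rho^{m/2}$.

Assume $\mathcal G\cap\mathcal H$, and suppose that $\|x_j-\gamma(s)\|<3r$. Some index $k$ has $\varphi(\frac12+\frac s8-k)\ge1/3$. Then $v_k$ is within $9r\le\rho$ of the span of $x_j+\frac12(v_0+v_1)$ and the other contributing vectors. The event $\mathcal H$ forces $k\le5j$, and therefore
$$
s<40j+6. \tag{8}
$$

The curve of $\mathcal I_{5j+5}$ is the restriction of $\gamma$ to $[-2,40j+34]$. If $x_j$ is farther than $2r$ from $\gamma$, then $\theta=\omega=0$ near the call in both $\mathcal I_{5j+5}$ and $\mathcal I_M$. Otherwise, (8) and continuity show that both instances have the same nearest parameter near $x_j$, and that their end cutoffs equal one there. In either case, the instances agree in a neighborhood of the call.

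By induction, the real and simulated runs coincide. Since $5(T+1)+5\le M$, (8) also shows that the output is not terminal. The success probability is thus at most
$$
\big((M+1)^6+M^2\big)\rho^{m/2}\le65\rho^{m/4}\le\rho^{m/48}.
$$
Also $T\ge\rho^{-m/48}$ for small $\rho_0$. Averaging over the seed proves the theorem with $c=1/(50C_1)$. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma 2.** For $s,s'\in[-2,S]$, write $t=\frac12+\frac s8$, $t'=\frac12+\frac{s'}8$ and $c_k=\varphi(t-k)-\varphi(t'-k)$. At most six $c_k$ are nonzero, so $\mathcal G$ gives
$$
\|\gamma(s)-\gamma(s')\|\ge\rho\max_k|c_k|.
$$
If $|t-t'|\ge5/2$, the two sets of contributing indices are disjoint, and $\max_k|c_k|\ge1/3$. Otherwise, (7) gives $\sum_k(k-t)c_k=t-t'$, with $|k-t|<4$ in every nonzero term. Hence $\max_k|c_k|\ge|t-t'|/24$. In both cases,
$$
\|\gamma(s)-\gamma(s')\|\ge\frac\rho{200}\min\{1,|s-s'|\}.
$$
In particular, $\|\gamma'\|\ge\rho/200$.

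It follows that the parameters with $\|x-\gamma(s)\|<3r$ lie in an interval of length at most $1200\rho^3$. On this interval, $\|x-\gamma\|\le C\rho^3$. The second derivative of $\frac12\|x-\gamma(s)\|^2$ therefore satisfies
$$
\tfrac12\|\gamma'\|^2\le\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle\le2\|\gamma'\|^2.
$$
The nearest parameter is thus unique, and it is continuous by compactness.

On $\mathcal T$, it satisfies $\langle y,\gamma'\rangle=0$. The implicit function theorem gives smoothness and
$$
\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle y,\gamma''\rangle},\qquad \frac{\partial y}{\partial x}=I-\gamma'(\nabla s)^\top.
$$
These formulas imply the stated identities and $\|\nabla s\|\ge1/(2\|\gamma'\|)\ge1$. Differentiating once more gives the polynomial bounds, since the denominator is at least $c\rho^2$. ∎

**Proof of Lemma 3.** If $s<1$, then $Z$ locally depends only on $z$. If $s>2$, then $Z=z$ locally. If $1\le s\le2$, then $Z\ge\sin1-\frac12>\frac14$. Since $Z\le\max\{z,0\}$, we get $z>\frac14$, so again $Z=z$ locally. This proves $\partial_sZ=0$.

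For $-2\le s\le1$ we have $Z\ge0$. Thus $\sin s\ge-\frac12$ and $s\ge-\pi/6$. If $z>\frac14$, then $z=Z\le\frac32$.

Finally, if $z\le-2$, then $Z=z$ is incompatible with $|u|\le\frac12$. Hence $s<1$, $Z=0$ locally, and $|\sin s|\le\frac12$. ∎

**Proof of Lemma 4.** The two components of $U_0$ are
$$
U_z=\partial_zP-A+a_0(R+z),\qquad U_x=\nabla_xP+a_0x.
$$

*Case 1: $\theta=1$.* Here $a_0=0$, so $U_z\le-1$.

*Case 2: $\theta=0$ and $z\ge-3$.* Here $a_0(R+z)\ge rR/24=2A$, so $U_z\ge1$.

*Case 3: $0<\theta<1$ and $z\ge-2$.* We have $\|y\|<r$, $|u|<\frac12$ and $s\le S-3$. By Lemma 3, $\omega(z,\cdot)=1$ near $x$ and $\partial_sZ=0$. Identity (5) gives
$$
\nabla_xP=u(1-u\sin s)\nabla s+y.
$$
The two terms are orthogonal. Since $\theta<1$ and its last factor equals one, either $\|y\|>r/2$ or $|u|>1/4$. Thus $\|\nabla_xP\|\ge r/2$. Since $\|x\|\le3$, we have $\|a_0x\|\le r/4$, and so $\|U_x\|\ge r/4$.

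*Case 4: $\theta=0$ and $z<-3$, or $0<\theta<1$ and $z<-2$.* In the first situation, $\nabla_xP=x$. In the second, Lemma 3 gives $|s|\le\pi/6$ and $Z=0$. The curve is straight there, so $x=sv+y$ and $\nabla s=v/\|v\|^2$. Moreover, $\omega$ locally depends only on $z$. Since $s\sin s\cos^2s\ge s^2/2\ge s^2\|v\|^2$,
$$
\langle\nabla_xP,x\rangle=\omega\big(s\sin s\cos^2s+\|y\|^2\big)+(1-\omega)\|x\|^2\ge\|x\|^2.
$$
In both situations, $a_0\ge0$ then gives $\|U_x\|\ge\|x\|$.

Suppose that $\|x\|\le r/2$. Since $\gamma(0)=0$, Lemma 2 gives $\|y\|\le r/2$ and $|s|\le1/4$. As $z<0$, we get $|u|=|\sin s|\le1/4$, so $\theta=1$. This is a contradiction. Hence $\|U_x\|>r/2$. ∎

## Appendix B: Analysis of Practical K-SONG

### B.1 Proof of Theorem 2

Draw $(B,a)$ from Theorem 1, with $\delta$ chosen below. Define
$$
\eta(w)=\chi_{2,1}(\|w\|),\qquad Q(w)=\int_0^{\|w\|}t\,\chi_{2,1}(t)\,dt.
$$
Then $\nabla Q=\eta w$ and $\|Q\|_{C^2}\le C$. Let $\nu=c_1\bar\kappa$ and $\Lambda'=c_1\Lambda$ for a small absolute $c_1$, and assume $\mu\le\Lambda'$.

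**One relevant pair.** Here $\mu>0$, since $\epsilon_*>0$. Put $L=\sqrt{\Lambda'/\mu}\ge1$ and $\tilde w=w/L$. Use the query $[\alpha,\beta]$ given by
$$
\tfrac12+\alpha(w)=\frac1{2(1+\nu a(\tilde w))},\qquad\beta(w)=2\mu L^2\big(\nu B(\tilde w)-Q(\tilde w)\big).
$$
Lemma 1 applies because $\|\alpha\|_{C^2}\le C\nu$ and $\|\beta\|_{C^2}\le C\Lambda'$. Substitution into (2) gives
$$
V(w)=\frac{\mu L}{1+\nu a(\tilde w)}\Big[(1-\eta(\tilde w))\tilde w+\nu U(\tilde w)\Big]. \tag{9}
$$
The first term in brackets vanishes for $\|\tilde w\|\le1$. For $\|\tilde w\|\ge1$, it is a nonnegative multiple of $\tilde w$, and $U(\tilde w)=a_\infty\tilde w$. Thus $V$ points outward there, and everywhere
$$
\|V(w)\|\ge\tfrac12\mu L\nu\|U(\tilde w)\|\ge c\epsilon_*\|U(\tilde w)\|.
$$

**At least two relevant pairs.** We first replace the direction $w$ by the gradient of a bounded function. For $t\ge0$, set
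$$
\zeta(t)=t+(1-t)\chi_{1,2}(t),\qquad j(t)=\tfrac12\chi_{1,2}(t)\sin2t,\qquad k(t)=\frac{\zeta(t)-j'(t)}{\sin t}.
$$
We have $k(t)=t/\sin t$ for $t\le1$ and $k(t)=2\sin t$ for $t\ge2$, so all singularities are removable. Define
$$
\phi(w)=-\cos\|w\|,\qquad\hat a=a\,k(\|w\|),\qquad\hat B=B+a_\infty j(\|w\|).
$$
These functions are smooth, with $C^2$ norms at most $C$. The field $\hat U=\nabla\hat B+\hat a\nabla\phi$ equals $U$ in the unit ball. Outside it,
$$
\hat U(w)=a_\infty\zeta(\|w\|)\frac w{\|w\|},\qquad\|\hat U(w)\|\ge a_\infty>\delta.
$$

Let $\vartheta=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. Take $\lfloor n/2\rfloor$ copies of each of the queries
$$
[\nu\hat a,\ \Lambda'\phi],\qquad\big[0,\ -\Lambda'\phi+2\nu\Lambda'\hat B-(2\mu/\vartheta)Q\big].
$$
If $n$ is odd, add the query $[0,0]$. Lemma 1 applies for small $c_1$, and
$$
V=\mu(1-\eta)w+\vartheta\nu\Lambda'\hat U.
$$
As before, $V$ points outward for $\|w\|\ge1$, and $\|V\|\ge c\epsilon_*\|\hat U\|$ everywhere.

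**Reduction.** In both cases, take $\delta=C\epsilon/\epsilon_*$ with $C$ large enough. A point with $\|V\|\le\epsilon$ then yields a point with $\|U\|\le\delta$. By the last assertion of Lemma 1 and the chain rule, one call to the oracle for $(B,a)$ simulates one call for all scores.

If $\epsilon/\epsilon_*$ is small enough, then $\delta\le\min\{\delta_0,\sqrt{\epsilon/\epsilon_*}\}$. Theorem 1 gives the claimed bound on the average success probability, after halving its constant $c$. Some instance has success probability at most this average. ∎

**Remark:** Let $Y\in\{-1,1\}$ have mean $\nu\hat a(w)$ for a small $\nu>0$, and consider the bounded smooth loss $\nu\hat B(w)+Y\phi(w)$. The distribution is $O(\nu)$-Lipschitz in total variation, and the mean gradient is $\nu\hat U$. Reducing its norm to $c\nu$ therefore takes $e^{\Omega(d)}$ calls. This matches the $O(\nu)$ level of Li and Wai (2024).

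### B.2 Proof of Theorem 3

At $\lambda=\frac12$, the left side of (1) is at most $Ne^{-1/(4\tau_1)}<1$, and the right side exceeds $1$. At $\lambda=-\frac12$, the left side exceeds $N-1$, and the right side is at most $N/2$. Hence $|\lambda_q|\le\frac12$, which also holds for the exact threshold. It follows that $|\psi(h_{q,i}-\lambda_q)-\frac12|\le\bar\kappa/2$, and so
$$
\|V-\nabla\Phi\|\le\frac{\bar\kappa}{2n}\sum_{\mathcal S}\|\nabla b_{q,i}\|. \tag{10}
$$

By (4), $\nabla\Phi$ is $C\Lambda$-Lipschitz and $\Phi(0)-\inf\Phi\le C\Lambda$. Gradient descent from $0$ therefore finds a point with $\|\nabla\Phi(w)\|\le\epsilon/4$ and $\Phi(w)\le\Phi(0)$ in $O(1+\Lambda^2/\epsilon^2)$ calls.

For $n\ge2$, (4) and (10) give $\|V(w)\|\le\epsilon/4+C\epsilon_*$. For $n=1$, the inequality $\Phi(w)\le\Phi(0)$ gives $\mu\|w\|^2\le C\Lambda$. Thus
$$
\|\nabla b(w)\|=2\|\nabla\Phi(w)-\mu w\|\le\epsilon/2+C\sqrt{\mu\Lambda},
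$$
and (10) gives $\|V(w)\|\le\epsilon/2+C\epsilon_*$. This proves the first claim.

For the second claim, (4) places a zero of $V$ in the ball of radius $C\Lambda/\mu$. The threshold is monotone in the scores, and raising all scores by $t\ge0$ raises it by at most $t$. It is therefore $1$-Lipschitz in $w$. Consequently, $V$ is $C(1+\kappa)\Lambda$-Lipschitz. It suffices to evaluate $V$ on an $\epsilon/(C(1+\kappa)\Lambda)$-net of the ball, and the volume bound for nets gives the stated count. ∎

### B.3 Proof of Theorem 4

If the Jacobian is symmetric, then $\Omega=\nabla\Psi$ for a smooth $\Psi$ on the cube. Hence $V_\Omega$ is the gradient of $\frac\mu2\|w\|^2+\Psi(h(w))$. Its smoothness constant and its optimality gap at $0$ are bounded independently of $d$. This proves the first claim.

Otherwise, $\partial_i\Omega_j\ne\partial_j\Omega_i$ at some interior point. Fix all other scores at their values there. The planar form $\Omega_i\,dh_i+\Omega_j\,dh_j$ has nonzero exterior derivative on an open set, so the form itself is nonzero at some point of that set.

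Straightening its kernel near this point writes the form as $p\,dq$ for smooth functions $p,q$. We may normalize them so that $(p,q)=(1,0)$ at the point. Since $dp\wedge dq\ne0$, they are local coordinates.

Choose a small $\nu>0$, depending only on $\Omega$. For $0<\mu\le\nu$, let $L=\sqrt{\nu/\mu}$ and define the two scores by
$$
p=\frac1{1+\nu a(w/L)},\qquad q=\mu L^2\big(\nu B(w/L)-Q(w/L)\big).
$$
Both $p-1$ and $q$ have $C^2$ norm $O(\nu)$, so the scores are admissible. The field $V_\Omega=\mu w+p\nabla q$ is given by (9). Therefore
$$
\|V_\Omega(w)\|\ge\tfrac12\nu^{3/2}\sqrt\mu\,\|U(w/L)\|.
$$
Apply Theorem 1 with $\delta=2\nu^{-3/2}\epsilon/\sqrt\mu$. For small $c_\Omega$, this is at most $\min\{\delta_0,(\epsilon/\sqrt\mu)^{1/2}\}$, and the success probability is below $1/2$. ∎

### B.4 Proof of Lemma 1

Let $N'=N-K-2$, so that $N'\ge N/4$. For numbers $|s|,|t|\le0.01$ and $p\in[-\frac15,-\frac18]$, form the scores by adding $t$ to each entry of
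$$
\Big(s,\ -s,\ \underbrace{\tfrac18,\dots,\tfrac18}_{K-1},\ \underbrace{p,\dots,p}_{N'},\ e\Big).
$$
We choose $e$ to fix the threshold and $p$ to fix the loss.

For the exact threshold, take $e=0$. The $(K+1)$-th largest score is then $t$. For the smoothed threshold, take
$$
e=\tau_1\sigma^{-1}\big(\tfrac12+\xi\big),\qquad
\xi=N\tau_2t+(K-1)\sigma\Big(-\frac1{8\tau_1}\Big)-N'\sigma\Big(\frac p{\tau_1}\Big).
$$
Since $1/\tau_1\ge100\ln N$ and $N\ge4$, we have $N\tau_1^{-2}e^{-1/(8\tau_1)}\le0.01$. Also $|\sigma''(x)|\le\sigma'(x)\le\sigma(x)\le e^x$. These bounds give
$$
|\xi|\le0.02,\qquad|\partial_p\xi|,|\partial_p^2\xi|\le0.01,\qquad|\partial_t\xi|\le1.
$$
Thus $e$ is well defined, $|e|,|\partial_pe|\le0.01$, and its first two derivatives are bounded by $C$. Using $\sigma(x)+\sigma(-x)=1$, the left side of (1) at $\lambda=t$ equals $K+\frac12+N\tau_2t$. Hence $\lambda=t$ in both cases.

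All scores lie in $[-\frac14,\frac14]$. The surrogate rank of item 1 is $NG$, where
$$
NG(s,t,p)=1+(1-2s)^2+(K-1)\big(\tfrac98-s\big)^2+N'(1+p-s)^2+(1+e-s)^2.
$$
The first two derivatives of $G$ are bounded by $C$, and $\partial_pG\ge(N'-0.03)/N\ge1/5$. Set
$$
b_*=f\big(NG(0,0,-\tfrac16)\big),\qquad J(s,t,p)=\frac{f(NG(s,t,p))-b_*}\Lambda.
$$
Then $b_*=-\Theta(1/\ln N)$. By (3), $\partial_pJ\ge c$, and the first two derivatives of $J$ are bounded by $C$.

It follows from monotonicity that $J(s,t,p)=\beta/\Lambda$ has a unique solution $p\in(-\frac15,-\frac18)$ whenever $|s|,|t|,|\beta/\Lambda|$ are below a small absolute constant. By the implicit function theorem, this solution is smooth in $(s,t,\beta/\Lambda)$, with first two derivatives bounded by $C$.

Finally, substitute the given functions $s(w),t(w),\beta(w)$. The gradient and Hessian of every score have norm at most $Cc_0$, which is at most one for small $c_0$. ∎
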